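# The Pseudo-dimension and the Approximation Exponent of Spectrahedral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrahedral regression fits data by the largest eigenvalue of an $m\times m$ matrix that depends affinely on the input $x\in\mathbb R^d$. Diagonal matrices give max-affine regression. We answer two basic questions about this model. First, for every $d\ge 10$, its pseudo-dimension and the VC-dimension of spectrahedra are both $\Theta(dm^2\log m)$. Second, in every fixed dimension and every $L_p$ norm, its worst-case error in approximating Lipschitz convex functions is $m^{-2/d}$, up to a factor $O(\log m)$. This closes the gap between the exponents $2/d$ and $4/d$ left by O'Reilly and Chandrasekaran [OC23].

## 1 Introduction

Let $A_0,\dots,A_d$ be real symmetric $m\times m$ matrices, and write $A(x)=A_0+x_1A_1+\dots+x_dA_d$. The convex function
$$f(x)=\lambda_{\max}\big(A(x)\big),\qquad x\in\mathbb R^d,$$
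is called *spectrahedral*, and the set $\{x: f(x)\le 0\}$ is a *spectrahedron*. For a divisor $k$ of $m$, let $\mathcal F_{m,k}$ consist of the functions obtained when all the $A_i$ are block diagonal with $m/k$ blocks of order $k$. Let $\mathcal R_{m,k}$ be the corresponding family of spectrahedra.

Thus $\mathcal F_{m,1}$ is the class of maxima of $m$ affine functions, and $\mathcal F_{m,m}$ is the unrestricted class. A member of $\mathcal F_{m,k}$ has $\Theta(dmk)$ parameters.

**Sample complexity.** The *VC-dimension* of a family $\mathcal R$ is the largest size of a set $X$ that it *shatters*, meaning that each subset of $X$ equals $X\cap R$ for some $R\in\mathcal R$. The *pseudo-dimension* of a class of functions is the VC-dimension of their epigraphs. For $k=1$ both are governed by the following theorem. Its upper bound is due to Blumer, Ehrenfeucht, Haussler and Warmuth, and its lower bound to Csikós, Mustafa and Kupavskii.

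**Theorem A** ([BEHW89, CMK19]). *For $d\ge4$ and $q\ge1$, the intersections of $q$ half-spaces in $\mathbb R^d$ form a family of VC-dimension $\Theta(dq\log 2q)$.*

For larger $k$, counting sign patterns of polynomials bounds the pseudo-dimension by the number of parameters times a logarithm. The risk bounds of [OC23] rest on such an estimate. Theorem A gives only the lower bound $\Omega(dm\log m)$, which does not involve the off-diagonal entries.

**Convex regression.** Max-affine functions are the standard parametric model for learning a convex function [MB09, BGS15]. Soh and Chandrasekaran [SC21] proposed a semidefinite replacement for the problem of learning support functions. O'Reilly and Chandrasekaran [OC23] developed it for general convex regression and studied its expressive power.

Let $B$ be the Euclidean unit ball of $\mathbb R^d$ with the uniform probability measure, and define
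$$E_p(m,k)=\sup_{g}\ \inf_{f\in\mathcal F_{m,k}}\|f-g\|_{L_p(B)},$$
where $g$ ranges over the convex $1$-Lipschitz functions on $B$.

**Theorem B** ([OC23]). *Fix $d$ and $t\in[0,1]$, and let $k=O(m^t)$. Then $E_\infty(m,k)=O(m^{-2/d})$. On the other hand, $E_\infty(m,k)$ is not $O(m^{-\alpha})$ for any $\alpha>2(1+t)/d$.*

The upper bound already holds for $k=1$ and goes back to Dudley [Du74] and Bronshteyn and Ivanov [BI75]; see also [BGS15]. The lower bound is derived from the estimate on the pseudo-dimension.

For unrestricted matrices, Theorem B allows any exponent between $2/d$ and $4/d$. It leaves open whether matrices of order about $\sqrt m$ can always do the work of $m$ affine pieces. The usual lower bound for max-affine functions does not decide this, because it relies on a curved target, and spectrahedral functions can themselves be curved. For example, the Euclidean norm lies in $\mathcal F_{d+1,d+1}$.

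## 2 Our Results

**1.** We determine the VC-dimension and the pseudo-dimension for every block size. Each of the $\Theta(dmk)$ parameters contributes order $\log m$, even when there is only one block.

**Theorem 1** (Section 3). *Let $d\ge10$ and $m\ge2$, and let $k$ divide $m$. Then, with absolute constants,*
$$\operatorname{VC-dim}(\mathcal R_{m,k})=\Theta(dmk\log m),\qquad \operatorname{P-dim}(\mathcal F_{m,k})=\Theta(dmk\log m).$$

> **Remark 1.** By the optimal PAC bound [H16], learning spectrahedra of order $m$ in dimension $d\ge 10$ takes $\Theta\big((dm^2\log m+\log\frac1\delta)/\epsilon\big)$ examples in the realizable case. We do not determine the VC-dimension for $d<10$.

> **Remark 2.** The exponent in Theorem B therefore cannot be improved through a better estimate of the pseudo-dimension.

**2.** We show by a direct argument that the approximation exponent is $2/d$ for every block size.

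**Theorem 2** (Section 4). *For each $d\ge1$ there are $c_d,C_d>0$ such that, for all $m\ge1$, all divisors $k$ of $m$ and all $1\le p\le\infty$,*
$$\frac{c_d\,m^{-2/d}}{\min\{k,\log 2m\}}\ \le\ E_p(m,k)\ \le\ C_d\,m^{-2/d}.$$

The hard function is explicit: it is the maximum of the tangent planes to a paraboloid at the points of a grid. For bounded $k$ the two bounds match. For unbounded $k$ we do not know whether the remaining factor, which is at most logarithmic, can be removed.

> **Remark 1.** An estimator with values in $\mathcal F_{m,m}$ has worst-case squared $L_2$ error $\Omega(m^{-4/d}/\log^2 m)$, however much data it receives. To reach error $\epsilon$ in $L_2$ it needs $m\ge\epsilon^{-d/2}$ up to logarithmic factors, just as a max-affine estimator does.

> **Remark 2.** The convex bodies fitted in [SC21] include the sets $\{(\operatorname{tr}A_0Z,\dots,\operatorname{tr}A_dZ): Z\succeq0,\ \operatorname{tr}Z=1\}$. The support function of this set at $(1,x)$ is $\lambda_{\max}(A(x))$. Our hard function arises in the same way from a polytope in the unit ball of $\mathbb R^{d+1}$. That polytope is thus at Hausdorff distance $\Omega(m^{-2/d}/\log m)$ from every such set.

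**Organization.** We prove Theorem 1 in Section 3 and Theorem 2 in Section 4. The two sections can be read independently.

## 3 Proof of Theorem 1

For the upper bound we use a result of Goldberg and Jerrum.

**Lemma 3** ([GJ95]). *Suppose that the sets of a family are indexed by $\nu$ real parameters. Suppose also that membership is given by a Boolean formula in $\sigma$ polynomial inequalities, each of degree at most $\Delta$ in the parameters and the point. Then the VC-dimension is at most $2\nu\log_2(8e\Delta\sigma)$.*

A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. Apply this to each block of $tI-A(x)$. The condition $f(x)\le t$ becomes a conjunction of $m$ polynomial inequalities of degree at most $2k$, with $\nu\le(d+1)mk$. Hence
$$\operatorname{VC-dim}(\mathcal R_{m,k})\le\operatorname{P-dim}(\mathcal F_{m,k})=O(dmk\log m).$$

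It remains to bound $\operatorname{VC-dim}(\mathcal R_{m,k})$ from below. For $k<9$, diagonal matrices and Theorem A suffice. Assume that $k\ge9$ and put
$$s=\lfloor\sqrt k/3\rfloor,\qquad b=m/k,\qquad q=bs.$$
We will store $s^3$ independent intersections of $q$ half-spaces in one spectrahedron. An address $\xi\in[s]^3$, where $[s]=\{1,\dots,s\}$, selects which of them is tested. For $\xi\in\mathbb R^3$ and $w\in\mathbb R^{d-6}$, write
$$\pi(\xi,w)=(\xi_1,\xi_1^2,\xi_2,\xi_2^2,\xi_3,\xi_3^2,w)\in\mathbb R^d.$$
The next lemma allows us to work with matrices of high degree in the address.

**Lemma 4.** *Let $M(\xi,w)$ be a symmetric matrix of order $3s$. Suppose that each entry is a linear combination of the monomials $\xi_1^i\xi_2^j$ and $\xi_3^i$, for $0\le i,j<s$, with coefficients affine in $w$. Given finitely many pairs $(\xi,w)$, there is a symmetric matrix $S(x)$ of order $k$, affine in $x\in\mathbb R^d$, such that for each of these pairs:*

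*(i) if $M(\xi,w)$ is positive definite, so is $S(\pi(\xi,w))$;*

*(ii) if $M(\xi,w)$ has a negative eigenvalue, so does $S(\pi(\xi,w))$.*

*Proof.* Let $\phi(\xi)\in\mathbb R^{3s-2}$ have the coordinates $1$ and $\xi_c^{\,l}$, for $c\in[3]$ and $1\le l<s$. Each permitted monomial is a product of two coordinates of $\phi$. Thus
$$M(\xi,w)=(I_{3s}\otimes\phi(\xi))^{\top}\,Z(w)\,(I_{3s}\otimes\phi(\xi))$$
for a matrix $Z(w)$ that is affine in $w$. Averaging $Z$ with its transpose, we may assume that it is symmetric.

Write the coordinates of $u\in\mathbb R^{3s-2}$ as $u_0$ and $u_{c,l}$, and set $u_{c,0}=u_0$. Let $D(\xi)$ be the matrix of the quadratic form
$$\sum_{c=1}^3\sum_{l=1}^{s-1}(u_{c,l}-\xi_cu_{c,l-1})^2.$$
It is positive semidefinite, its kernel is spanned by $\phi(\xi)$, and its entries are affine in the six numbers $\xi_c,\xi_c^2$. Hence
$$S=Z(w)+\tau\,I_{3s}\otimes D(\xi)$$
is an affine function of $\pi(\xi,w)$.

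On the kernel of $I_{3s}\otimes D(\xi)$, the quadratic form of $S$ is given by $M(\xi,w)$. This proves (ii) for every $\tau$. If the form is positive definite on this kernel, then compactness of the unit sphere shows that $S$ is positive definite for all large $\tau$ (Finsler's lemma). One value of $\tau$ serves all the given pairs, which proves (i).

The order of $S$ is $3s(3s-2)\le k$. We complete it to order $k$ with an identity block. ∎

Since $d-6\ge4$, Theorem A provides a set $W\subset\mathbb R^{d-6}$ of $\Omega(dq\log2q)$ points shattered by intersections of $q$ half-spaces. Let
$$X=\{\pi(\xi,w):\xi\in[s]^3,\ w\in W\}.$$
We show that $\mathcal R_{m,k}$ shatters $X$.

Fix $Y\subseteq X$. For each $\xi\in[s]^3$, choose $q$ half-spaces whose intersection meets $W$ in $\{w:\pi(\xi,w)\in Y\}$. We may assume that their boundaries avoid $W$. Write each as $\{\ell<0\}$ with $\ell$ affine, and replace $\ell$ by $1+\epsilon\ell$ for a small $\epsilon>0$. This gives affine functions $h^\xi_{\beta,i}$, for $\beta\in[b]$ and $i\in[s]$, such that for all $w\in W$,
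$$
\begin{aligned}
\pi(\xi,w)\in Y&\ \Longrightarrow\ |h^\xi_{\beta,i}(w)|<1\ \text{ for all }\beta,i,\\
\pi(\xi,w)\notin Y&\ \Longrightarrow\ h^\xi_{\beta,i}(w)>1\ \text{ for some }\beta,i.
\end{aligned}\tag{1}
$$

We now construct the block with index $\beta$. Let $i\in[s]$ and $j\in[2s]$. If $j-i\in[s]$, Lagrange interpolation gives a polynomial $H_{ij}$, affine in $w$ and of degree less than $s$ in each of $\xi_1,\xi_2$, with
$$H_{ij}(\xi_1,\xi_2,w)=h_{\beta,i}^{(\xi_1,\,\xi_2,\,j-i)}(w)\qquad\text{for }\xi_1,\xi_2\in[s].$$
If $j-i\notin[s]$, put $H_{ij}=0$.

The third address coordinate will isolate the entries with $j-i=\xi_3$. For this we use quadratic weights of the kind introduced by Strassen [S87] to degenerate the matrix multiplication tensor. Given $T>1$, choose polynomials $P_i,Q_j$ of degree less than $s$ with
$$P_i(\gamma)=T^{4\gamma i+2\gamma^2},\qquad Q_j(\gamma)=T^{-4\gamma j}\qquad\text{for }\gamma\in[s].$$
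Define
$$M_\beta(\xi,w)=\begin{pmatrix}\operatorname{diag}\big(P_i(\xi_3)\big)&K\\ K^\top&\operatorname{diag}\big(Q_j(\xi_3)\big)\end{pmatrix},\qquad K_{ij}=T^{-(j-i)^2}H_{ij}(\xi_1,\xi_2,w).$$
This matrix has the form required by Lemma 4.

Let $\xi\in[s]^3$ and $w\in W$. Rescale the rows and columns of $M_\beta(\xi,w)$ symmetrically so that its diagonal entries become $1$. This preserves the signs of the eigenvalues, and it turns $K_{ij}$ into
$$\frac{K_{ij}}{\sqrt{P_i(\xi_3)Q_j(\xi_3)}}=T^{-(j-i-\xi_3)^2}H_{ij}(\xi_1,\xi_2,w).$$
The $H_{ij}$ do not depend on $T$. So as $T\to\infty$, only the entries with $j=i+\xi_3$ survive, and these lie in distinct rows and columns. The limit matrix therefore has the eigenvalues $1$ and $1\pm h^\xi_{\beta,i}(w)$, for $i\in[s]$.

Since $X$ is finite, (1) shows that a single large $T$ has both of the following properties.

- If $\pi(\xi,w)\in Y$, then every $M_\beta(\xi,w)$ is positive definite.
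- If $\pi(\xi,w)\in X\setminus Y$, then some $M_\beta(\xi,w)$ has a negative eigenvalue.

Apply Lemma 4 to each $M_\beta$ to obtain $S_\beta$, and set $A(x)=-\big(S_1(x)\oplus\dots\oplus S_b(x)\big)$. The spectrahedron $\{x:\lambda_{\max}(A(x))\le0\}$ belongs to $\mathcal R_{m,k}$ and meets $X$ exactly in $Y$. Thus $X$ is shattered.

Finally, $s\ge\sqrt k/6$ and $q\ge\max\{1,\sqrt m/6\}$, so
$$|X|=s^3|W|=\Omega(d\,b\,s^4\log2q)=\Omega(dmk\log m).\qquad∎$$

## 4 Proof of Theorem 2

The upper bound is the case $k=1$ of Theorem B, because $\mathcal F_{m,1}\subseteq\mathcal F_{m,k}$ and $E_p\le E_\infty$. For the lower bound it suffices to treat $p=1$. In this section constants may depend on $d$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm.

We first prove a structural statement: a spectrahedral function has few nearly flat pieces. Let $n=2^L$ with $L\ge1$, and let $G=\{0,\dots,n-1\}^d$. For a function $f$ and a point $a\in G$, subtract the tangent plane of $|x|^2$ at $a$ and write
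$$f_a(u)=f(a+u)-|a|^2-2\langle a,u\rangle.$$
Call $f$ *$\eta$-flat at $a$* if

- **(F1)** $f_a(0)\ge-\eta$, and $f_a(u)\le\eta$ whenever $|u|\le1/4$;
- **(F2)** $f_a(u)\le5r^2$ whenever $1\le r\le8\sqrt d\,n$ and $|u|\le r$.

**Theorem 5.** *There is a constant $c=c(d)\in(0,1]$ such that, if $0<\eta\le c/\min\{k,L\}$, then every $f\in\mathcal F_{m,k}$ is $\eta$-flat at no more than $4m$ points of $G$.*

An exactly flat piece gives a common eigenvector of all the $A_i$, as in Donoghue's theorem on corners of the numerical range [Do57]. Different pieces then give orthogonal vectors. Nearly flat pieces give only nearly orthogonal vectors, and $\mathbb R^m$ can contain far more than $m$ of those. We overcome this by separating whole groups of vectors, at every scale.

Fix $f=\lambda_{\max}(A(\cdot))\in\mathcal F_{m,k}$. Let $\Lambda\subseteq G$ be the set of points at which $f$ is $\eta$-flat, and let $N$ be its size. For $a\in\Lambda$, let $v_a\in\mathbb R^m$ be a unit eigenvector of $A(a)$ with eigenvalue $f(a)$, chosen to be supported in a single block.

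**Lemma 6.** *Let $1\le r\le4\sqrt d\,n$ and $x\in\mathbb R^d$, and put*
$$R=(|x|^2+11r^2+\eta)I-A(x).$$
*Let $a\in\Lambda$ satisfy $|x-a|\le r$, and put $\mu_a=|x-a|^2+11r^2$. Then $R$ is positive definite, and*
$$\big|(I-\mu_aR^{-1})v_a\big|^2\le100\,\eta.$$

*Proof.* Write $v=v_a$. The matrix
$$P(u)=(|a|^2+2\langle a,u\rangle+\eta)I-A(a+u)$$
is affine in $u$, and its smallest eigenvalue is $\eta-f_a(u)$. By (F1), $P(u)\succeq0$ for $|u|\le1/4$, and
$$v^\top P(0)v=\eta-f_a(0)\le2\eta.$$

From now on let $u=x-a$, so that $R=P(u)+\mu_aI$. Condition (F2) at radius $2r$ gives $P(2u)\succeq-20r^2I$. Since $P(u)=\frac12(P(0)+P(2u))$, we obtain
$$R\succeq\tfrac12P(0)+r^2I.\tag{2}$$
In particular, $R$ is positive definite.

Next, $P(\pm u/(4r))\succeq0$ says that $\pm(P(u)-P(0))\preceq4rP(0)$. Hence $\pm P(u)\preceq5rP(0)$. It follows that $P(u)=5r\,P(0)^{1/2}JP(0)^{1/2}$ for a matrix $J$ of operator norm at most $1$.

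Let $w=(I-\mu_aR^{-1})v=R^{-1}P(u)v$. The Cauchy–Schwarz inequality and (2) give
$$w^\top Rw=w^\top P(u)v\le5r\sqrt{w^\top P(0)w}\,\sqrt{v^\top P(0)v}\le10r\sqrt{\eta\,w^\top Rw}.$$
Thus $w^\top Rw\le100r^2\eta$. By (2) again, $r^2|w|^2\le w^\top Rw$, and the lemma follows. ∎

We organize the pairs of grid points by a well-separated pair decomposition [CK95]. For $0\le j\le L$, partition $G$ into dyadic subgrids with $2^j$ points per side. These are the *cells of level $j$*, and each has diameter $D_j=\sqrt d\,(2^j-1)$.

Two cells of level $j$ are *far* if their distance is at least $D_j+2^j$. An ordered pair $(U,U')$ of cells of the same level is *critical* if the two cells are far and their ancestors are not far at any higher level.

Distinct cells of level $0$ are far, and there is only one cell of level $L$. Therefore the sets $U\times U'$, taken over all critical pairs, partition $\{(a,b)\in G^2:a\ne b\}$, and every critical pair has level at most $L-1$.

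If $(U,U')$ is critical of level $j$, then the parents of $U$ and $U'$ are not far. Hence
$$\operatorname{diam}(U\cup U')\le3D_{j+1}+2^{j+1}\le8\sqrt d\,2^j.\tag{3}$$
In particular, each cell belongs to $O(1)$ critical pairs.

**Lemma 7.** *There is a constant $C_0=C_0(d)$ with the following property. For every critical pair $(U,U')$, some orthogonal projection $\Pi$ of $\mathbb R^m$ satisfies*
$$|(I-\Pi)v_a|^2\le C_0\eta\quad\text{for }a\in U\cap\Lambda,\qquad|\Pi v_b|^2\le C_0\eta\quad\text{for }b\in U'\cap\Lambda.$$

*Proof.* We may assume that $U\cup U'$ meets $\Lambda$. Let $j$ be the level of the pair, and put $s=2^j$ and $r=8\sqrt d\,s\le 4\sqrt d\,n$. Pick any $x\in U$. By (3), Lemma 6 applies to every point of $(U\cup U')\cap\Lambda$ with the same matrix $R$.

Let $\theta=D_j^2+s^2/2+11r^2$, and note that $\theta\le12r^2$. For $a\in U$ and $b\in U'$ we have $|x-a|\le D_j$ and $|x-b|\ge D_j+s$. Therefore
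$$\mu_a\le\theta-s^2/2,\qquad\mu_b\ge\theta+s^2/2.$$
Put $\gamma=s^2/(2\theta)\ge1/(1536\,d)$. An eigenvalue $\sigma>\theta$ of $R$ satisfies $|1-\mu_a/\sigma|\ge\gamma$. An eigenvalue $\sigma\in(0,\theta]$ satisfies $|1-\mu_b/\sigma|\ge\gamma$.

Let $\Pi$ project onto the span of the eigenvectors of $R$ with eigenvalue at most $\theta$. Expanding the inequality of Lemma 6 in an eigenbasis of $R$ bounds both $|(I-\Pi)v_a|^2$ and $|\Pi v_b|^2$ by $100\eta/\gamma^2$. ∎

*Proof of Theorem 5.* Suppose first that $\eta\le c/k$. By Lemma 7, $\langle v_a,v_b\rangle^2\le4C_0\eta$ for $a\ne b$. Suppose that $N'\ge1$ of the vectors lie in one block. Their Gram matrix has trace $N'$ and rank at most $k$, so the Cauchy–Schwarz inequality for its eigenvalues gives
$$N'^2\le k\,(N'+4C_0\eta N'^2).$$
If $c\le1/(8C_0)$, this yields $N'\le2k$, and hence $N\le2m$.

Now consider the main case, $\eta\le c/L$. Let $V$ be the $m\times N$ matrix with columns $v_a$, and let $\Gamma=V^\top V$. For a cell $U$, let $V_U$ consist of the columns indexed by $U\cap\Lambda$, and let $N_U$ be their number.

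Call an $N\times N$ matrix *$j$-diagonal* if its $(a,b)$ entry vanishes whenever $a$ and $b$ lie in different cells of level $j$. Let $\Gamma_j$ be obtained from $\Gamma$ by setting those entries to zero. Thus $\Gamma_0=I$ and $\Gamma_L=\Gamma$.

The matrices $V_U$ may have large operator norm. We remove the responsible directions by the stopping-time construction of Cuculescu [C71]. Set $p_0=I$. For $j=1,\dots,L$, let $q_j$ be the spectral projection of $p_{j-1}\Gamma_jp_{j-1}$ for the eigenvalues larger than $2$, and set $p_j=p_{j-1}-q_j$.

The range of $q_j$ lies in that of $p_{j-1}$, so the $p_j$ form a decreasing sequence of orthogonal projections. By induction, $p_j$ and $q_j$ are $j$-diagonal. By construction,
$$p_j\Gamma_jp_j\preceq2I\qquad(0\le j\le L).\tag{4}$$
Since $q_j$ is $j$-diagonal, we also have
$$2\operatorname{tr}q_j\le\operatorname{tr}(q_j\Gamma_j)=\operatorname{tr}(q_j\Gamma).$$
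Sum over $j$, and use $\sum_jq_j=I-p_L\preceq I$ together with $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=N$. This gives
$$\operatorname{rank}p_L\ge N/2.\tag{5}$$

Let $\Delta_j$ agree with $\Gamma$ on the blocks $U\times U'$ given by the critical pairs of level $j$, and let it vanish elsewhere. Then $\Gamma-I=\sum_{j<L}\Delta_j$. Define
$$H=\sum_{j=0}^{L-1}p_j\Delta_jp_j.$$
For a cell $U$ of level $j$, let $p_U$ be the corresponding diagonal block of $p_j$. Because $p_j$ is $j$-diagonal, the matrix $p_j\Delta_jp_j$ is still supported on the critical blocks of level $j$. All critical blocks are disjoint, so
$$\|H\|_F^2=\sum_{(U,U')\text{ critical}}\big\|p_UV_U^\top V_{U'}p_{U'}\big\|_F^2.$$

Fix a critical pair and take $\Pi$ from Lemma 7. Then
$$p_UV_U^\top V_{U'}p_{U'}=(V_Up_U)^\top(\Pi V_{U'})\,p_{U'}+p_U\big((I-\Pi)V_U\big)^\top(V_{U'}p_{U'}).$$
By (4), both $V_Up_U$ and $V_{U'}p_{U'}$ have operator norm at most $\sqrt2$. By Lemma 7,
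$$\|\Pi V_{U'}\|_F^2\le C_0\eta N_{U'},\qquad\|(I-\Pi)V_U\|_F^2\le C_0\eta N_U.$$
So this pair contributes at most $4C_0\eta(N_U+N_{U'})$ to $\|H\|_F^2$. Each cell lies in $O(1)$ critical pairs, so each level contributes $O(\eta N)$. Thus $\|H\|_F^2=O(\eta LN)$, and for small enough $c$,
$$\|H\|_F^2\le N/4.\tag{6}$$

On the other hand, $p_Lp_j=p_L$ for every $j$, and therefore $p_LHp_L=p_L(\Gamma-I)p_L$. This matrix acts as $-I$ on the intersection of $\ker V$ with the range of $p_L$. By (5), that intersection has dimension at least $N/2-m$. Hence, by (6),
$$N/2-m\le\|p_LHp_L\|_F^2\le\|H\|_F^2\le N/4,$$
which gives $N\le4m$. ∎

We now deduce Theorem 2. Let $n=2^L$ be the smallest power of two with $n^d>8m$. Then $n=O(m^{1/d})$ and $1\le L=O(\log2m)$. Put $\rho=17\sqrt d\,n$ and
$$g(x)=\max_{a\in G}\big(2\langle a,x\rangle-|a|^2\big)=|x|^2-\operatorname{dist}(x,G)^2.$$
For every $a\in G$, we have $g_a(u)\le|u|^2$ for all $u$, and $g_a(u)=0$ for $|u|\le1/2$.

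Take any $f\in\mathcal F_{m,k}$. Write $B(y,r)$ for the ball with center $y$ and radius $r$. Let $h=|f-g|$ on $B(0,\rho)$, and let $h=0$ elsewhere. Set
$$\eta=\frac{c}{\min\{k,L\}},\qquad\kappa=2^{-d-2}\eta.$$
Call $a\in G$ *good* if the mean of $h$ over $B(a,r)$ is at most $\kappa$ for every $r\ge1/2$.

We check that $f$ is $\eta$-flat at every good point $a$. Recall that the value of a convex function at the center of a ball is at most its mean over the ball.

1. The mean of $|f_a|$ over $B(0,1/2)$ is at most $\kappa$. For $|u|\le1/4$, its mean over $B(u,1/4)$ is therefore at most $2^d\kappa$. Hence $f_a(u)\le2^d\kappa\le\eta$.
2. Convexity gives $f_a(0)\ge2f_a(u/2)-f_a(u)$. Averaging over $u\in B(0,1/2)$ yields $f_a(0)\ge-(2^{d+1}+1)\kappa\ge-\eta$.
3. Let $1\le r\le8\sqrt d\,n$ and $|u|\le r$. Then $B(a+u,r)\subseteq B(a,2r)\subseteq B(0,\rho)$. Averaging $f_a$ over $B(u,r)$ gives $f_a(u)\le4r^2+2^d\kappa\le5r^2$.

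By Theorem 5, at most $4m<n^d/2$ points of $G$ are good.

Suppose that $a$ is not good, and let $r\ge1/2$ be a radius that shows this. For each $y\in B(a,1/2)$, the ball $B(y,2r)$ contains $B(a,r)$. So the Hardy–Littlewood maximal function $h^*$ exceeds $2^{-d}\kappa$ on all of $B(a,1/2)$. These balls have disjoint interiors, and there are more than $n^d/2$ of them. The maximal inequality $\operatorname{vol}\{h^*>t\}\le3^dt^{-1}\int h$ now gives
$$\int_{B(0,\rho)}|f-g|=\Omega(\eta\,n^d).$$

It remains to rescale. The map that sends $f$ to $\tilde f(y)=\rho^{-2}f(\rho y)$ is a bijection of $\mathcal F_{m,k}$. The function $\tilde g(y)=\rho^{-2}g(\rho y)$ is convex, with Lipschitz constant at most $2\sqrt d\,n/\rho\le1$. For every $\tilde f\in\mathcal F_{m,k}$ we have shown that
$$\|\tilde f-\tilde g\|_{L_1(B)}=\Omega\big(\rho^{-d-2}\eta\,n^d\big)=\Omega\big(\eta\,n^{-2}\big)=\Omega\!\left(\frac{m^{-2/d}}{\min\{k,\log2m\}}\right).\qquad∎$$

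## References

[BGS15] G. Balázs, A. György, Cs. Szepesvári. Near-optimal max-affine estimators for convex regression. *AISTATS*, 2015.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[BI75] E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[CK95] P. B. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.

[CMK19] M. Csikós, N. H. Mustafa, A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.* 20(81), 2019. Preprint: Optimal bounds on the VC-dimension, arXiv:1807.07924.

[C71] I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.* 1, 1971.

[Do57] W. F. Donoghue. On the numerical range of a bounded operator. *Michigan Math. J.* 4, 1957.

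[Du74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[GJ95] P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[H16] S. Hanneke. The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.* 17, 2016.

[MB09] A. Magnani, S. P. Boyd. Convex piecewise-linear fitting. *Optim. Eng.* 10, 2009.

[OC23] E. O'Reilly, V. Chandrasekaran. Spectrahedral regression. *SIAM J. Optim.* 33, 2023.

[SC21] Y. S. Soh, V. Chandrasekaran. Fitting tractable convex sets to support function evaluations. *Discrete Comput. Geom.* 66, 2021.

[S87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.
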